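# The Component Budget of the Zonotopic Mixture Filter under Uninformative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zonotopic mixture filter stays tractable by merging its components into enclosing zonotopes after every step. This paper determines how well any such merging rule can perform on data that exclude no trajectory, as in prediction or during a sensor outage. Consider an integrator driven for $N$ steps by $W$ noise modes, and ask that components of total weight $1-\delta$ lie within $\varepsilon N$ of the mean reachable set. Let $\varepsilon$ be small, $\delta\le 1/2$, and $\varepsilon^2N$ large compared with $\log(1/\delta)$. Two components then suffice if the mixture is reduced only once. Under recursive reduction, we prove that $\Theta(\varepsilon^{-(W-1)}\log(\varepsilon^2N/\delta))$ components are necessary and sufficient, for almost all mode zonotopes in any dimension $n\ge2$. If the modes share a generator matrix and $W-1>n$, then for almost all centers the exponent of $1/\varepsilon$ is instead the harmonic mean of $n$ and $W-1$. A corresponding lower bound on the expected reduction loss extends to rapidly sampled plants.

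## 1 Introduction

A mixture filter describes the state by a weighted collection of simple components. Their number multiplies at every step, so the filter must be paired with a reduction rule [1, 2]. Its accuracy then depends on the component budget as well as on the model and the data.

The zonotopic mixture filter (ZMF) of González, Cedeño and Puig [3] brings this architecture to set-membership estimation. It runs one zonotopic Kalman filter [4] per history of noise modes, and it reports sub-unions of components with a prescribed total weight. A reduction is *admissible* if it replaces groups of components by enclosing zonotopes and adds their weights. Such reductions are shown in [3] to preserve the enclosure guarantees, and a greedy rule is proposed. How much conservatism accumulates, and how much of it a better rule could avoid, is not quantified there.

Reduction by enclosure is also used in probabilistic arithmetic [5] and for belief functions [6]. Other ways to obtain probabilistic enclosures rely on concentration inequalities [7], densities supported on zonotopes [8], or tail-preserving Gaussian mixture reduction [9]. Upper bounds on accumulated error are available for recursive quantization, which has no containment constraint [10]. To our knowledge, none of these results bounds from below the budget of every admissible rule.

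The closest lower bounds come from streaming algorithms. Building on the interval labels of [11], Wang [12] proved that approximately counting $W$ letters on *every* input of length $N$ takes order $N^{W-1}$ states. This does not apply when a set of histories of weight $\delta$ may be given up. Wu, Wang and Deng [13] showed that monotone programs with few states have many disjoint short certificates. They deduced that order $\log N$ states are needed to estimate a mean to a fixed accuracy while keeping exponentially small the probability of doing worse than a baseline. The question for the ZMF is how accuracy, horizon and mode geometry combine. We show that their costs multiply.

All results below concern data records that exclude no trajectory. The contributions are the following.

- **C1** For integrator dynamics, we bound from below the budget of every recursive reduction, whatever its gains, merging rule or convex set representation (Theorem 1, Proposition 1). The bound is a power of the inverse accuracy times a logarithm of the horizon.
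- **C2** We construct an admissible reduction for the same dynamics (Algorithm 1). It matches the bound up to a constant for generic zonotopes in dimension at least two. It matches the exponent and the logarithm for generic centers with a shared generator matrix (Corollary 1).
- **C3** We bound the expected reduction loss from below when the state matrix is within $O(1/N)$ of the identity (Theorem 2). For power-bounded dynamics, we adapt the argument of [13] to show that a budget $o(\log N)$ gains only $o(N)$ over the worst-case enclosure (Theorem 3).

Section 2 formulates the problem and Section 3 states the main result. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats other dynamics, Section 7 gives two examples, and Section 8 concludes.

## 2 System description and problem formulation

### 2.1 Notation and preliminaries

We write $\langle\mathbf c,\mathbf E\rangle=\{\mathbf c+\mathbf{Es}:\|\mathbf s\|_\infty\le1\}$ for a zonotope, $\oplus$ for the Minkowski sum, and $\mathbb B$ for the Euclidean unit ball. The support function of a compact convex set is $h_{\mathcal K}(\mathbf u)=\max_{\mathbf x\in\mathcal K}\mathbf u^\top\mathbf x$. Support functions add under $\oplus$, and inclusion of sets is equivalent to their pointwise ordering.

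The symbol $\int f$, without limits, denotes the mean of $f$ over the unit sphere, and $f_+=\max\{f,0\}$. The size of a set is $\rho(\mathcal K)=\int h_{\mathcal K}$. This is half the mean width, and it is proportional to the size measure of [3] with identity weighting.

The letters $c$ and $C$ denote small and large positive constants, which may change between occurrences. They may depend on the noise mixture and on the parameters $\omega$ and $\kappa$ introduced below. They never depend on $N$, $m$, $\varepsilon$, $\delta$ or the initial set.

### 2.2 System model

Consider the system
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf w_t,\qquad \mathbf y_t=\mathbf C\mathbf x_t+\mathbf v_t, \tag{1}$$
where $\mathbf x_t\in\mathbb R^n$, $\mathbf x_0$ lies in a zonotope $\mathcal X_0$, and $\mathbf v_t$ lies in a zonotope $\mathcal V$. Known inputs only translate the sets below and are omitted.

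The process noise is a zonotopic mixture [3]. The modes $i_t\in\{1,\dots,W\}$, $W\ge2$, are i.i.d. with probabilities $\alpha_i>0$, and $\mathbf w_t$ is an arbitrary element of $\mathcal Z_{i_t}$, where $\mathcal Z_i=\langle\boldsymbol\mu_i,\mathbf Q_i\rangle$. We assume that the $\mathcal Z_i$ are not all equal. We write $h_i=h_{\mathcal Z_i}$ and $\bar h=\sum_i\alpha_ih_i$.

Each mode history determines reachable sets through $\mathcal X_{t+1}=\mathbf A\mathcal X_t\oplus\mathcal Z_{i_t}$. Let $\mathcal R_t$ be the convex hull of the union of the $\mathcal X_t$ over all histories.

**Definition 1.** A fixed record $\mathbf y_{0:N}$ is *uninformative* if $\mathbf y_t-\mathbf C\mathcal R_t\subseteq\mathcal V$ for all $t\le N$.

The record is assumed uninformative throughout. This covers prediction and sensor outages ($\mathbf C=\mathbf 0$). It also arises when the sensor bound is wide compared with the reachable set. No history is then falsified, and $\mathcal X_t$ is exactly the set of states consistent with the history and the data.

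**Definition 2.** A *recursive reduction with budget $m$* consists of labels $\lambda_t\in\{1,\dots,m\}$ obeying
$$\lambda_0=1,\qquad\lambda_{t+1}=\Phi_t(\lambda_t,i_t),$$
together with compact convex components $\mathcal C_t(\lambda)$ such that $\mathcal X_t\subseteq\mathcal C_t(\lambda_t)$ for every history. The weight of $\mathcal C_t(\lambda)$ is $\mathbb P\{\lambda_t=\lambda\}$.

**Remark 1.** Every run of the ZMF that is admissibly reduced to at most $m$ components at each step has this form. The partitions define the maps $\Phi_t$, and containment follows from [3, Theorem 1(i)] and admissibility. This holds for any gains and any generator budget. The maps $\Phi_t$ may even be optimized offline, with knowledge of $N$ and of the whole record.

### 2.3 Problem statement

For $\mathbf A=\mathbf I$, define the mean reachable set $\bar{\mathcal X}_N=\mathcal X_0\oplus N\alpha_1\mathcal Z_1\oplus\dots\oplus N\alpha_W\mathcal Z_W$. A reduction is *$(\varepsilon,\delta)$-tight* if the components at time $N$ that lie in $\bar{\mathcal X}_N\oplus\varepsilon N\mathbb B$ have total weight at least $1-\delta$. We work in the range
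$$0<\varepsilon\le c,\qquad 0<\delta\le\tfrac12,\qquad \varepsilon^2N\ge C\log(1/\delta). \tag{2}$$
In this range, Hoeffding's inequality shows that the unreduced mixture is tight. It remains tight after one suitable reduction to two components at time $N$. Any larger budget is therefore a cost of reducing recursively. Two problems are addressed.

- **P1** Determine the least budget $m^*(\varepsilon,\delta,N)$ of an $(\varepsilon,\delta)$-tight recursive reduction.
- **P2** For a given budget, bound the loss $D=\mathbb E[\rho(\mathcal C_N(\lambda_N))-\rho(\mathcal X_N)]$. This is the reduction loss of [3], measured against the exact mixture at time $N$.

## 3 The optimal component budget

The answer to P1 depends on the linear relations among the support functions of the modes. Put $r=W-1$ and $d_i=h_i-h_W$. Let $k\ge1$ be the dimension of the span of $d_1,\dots,d_r$. Order the modes so that $d_1,\dots,d_k$ is a basis, and define $\boldsymbol\Theta\in\mathbb R^{k\times(r-k)}$ by $d_{k+j}=\sum_{i\le k}\Theta_{ij}d_i$.

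**Definition 3.** A number $\omega\ge0$ is a *covering exponent* if there is a constant $C_0$ with the following property. For every integer $q\ge1$ and every $\mathbf p\in\mathbb R^k$, there are $\mathbf a\in\mathbb Z^k$ and $\mathbf b\in\mathbb Z^{r-k}$ with
$$\|\mathbf b\|_\infty\le q,\qquad\|\mathbf p-\mathbf a-\boldsymbol\Theta\mathbf b\|_\infty\le C_0q^{-\omega}. \tag{3}$$

Zero is always a covering exponent. Fix any covering exponent $\omega$, and set
$$\gamma=k+\frac{k\omega}{2+\omega},\qquad \Lambda=\log\frac{\varepsilon^2N}{\delta}.$$

**Theorem 1.** *Consider (1) with $\mathbf A=\mathbf I$ and an uninformative record. The following statements hold in the range (2).*

*(i) If $k=r$, or more generally if all entries of $\boldsymbol\Theta$ are rational, then*
$$c\,\varepsilon^{-k}\Lambda\le m^*\le C\,\varepsilon^{-k}\Lambda .$$

*(ii) In all cases,*
$$c\,\varepsilon^{-\gamma}\Lambda\le m^*\le C\,\varepsilon^{-k-(r-k)/(2+\omega)}\log(1/\varepsilon)\,\Lambda .$$

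*The upper bounds are attained by the ZMF with zero gain, admissible reductions and a fixed number of generators per component.*

The proof occupies Sections 4 and 5. The exponent can be identified for two natural families of noise models.

**Corollary 1.** *Consider the setting of Theorem 1.*

*(i) Let $n\ge2$. Suppose that each $\mathbf Q_i$ has a nonzero column that is not parallel to any nonzero column of the other generator matrices, as is the case for almost all generator matrices. Then*
$$c\,\varepsilon^{-(W-1)}\Lambda\le m^*\le C\,\varepsilon^{-(W-1)}\Lambda .$$

*(ii) Suppose that the modes share a generator matrix and that $r=W-1>n$. For almost all centers and every $\eta>0$, with constants that also depend on $\eta$,*
$$c\,\varepsilon^{-\frac{2nr}{n+r}+\eta}\Lambda\le m^*\le C\,\varepsilon^{-\frac{2nr}{n+r}-\eta}\Lambda .$$

**Proof.** See Appendix B. $\square$

Thus, even in the plane, each additional generic mode raises the exponent by one.

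**Remark 2.** Theorem 1 also gives the errorless average-case counterpart of the counting bound in [12]. Suppose that a program with a free clock reads $N$ i.i.d. letters from an alphabet of size $W$. It may abstain with probability $\delta\le1/4$, but any counts that it outputs must be correct within $\varepsilon N$. In the range (2), the least number of states is of order $\varepsilon^{-(W-1)}\Lambda$.

To see this, let the modes be the $W$ unit vectors, so that $k=r$. The count vectors reaching a non-abstaining state have diameter $O(\varepsilon N)$. By Hoeffding's inequality, their convex hulls form a $(C\varepsilon,2\delta)$-tight reduction. Conversely, a tight reduction can output the mean counts on its tight components and abstain on the others.

## 4 The lower bound

The two factors in the bound have different origins. Over a block of about $\varepsilon^{-2}$ steps, the realized component can avoid enlargement only if about $\varepsilon^{-\gamma}$ components of similar size are available (Lemma 1). Enlargement is irreversible, and random fluctuations carry the realized component past any collection of fewer than about $\Lambda$ such size ranges (Lemma 2).

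### 4.1 The hull recursion

Let $\mathcal K_t$ be the convex hull of the sets $\mathcal X_t$ over all histories that have the realized label $\lambda_t$. Then $\mathcal K_0=\mathcal X_0$, $\mathcal K_t\subseteq\mathcal C_t(\lambda_t)$, and $\mathcal K_t$ takes at most $m$ values. All these histories receive the label $\lambda_{t+1}$ when extended by $i_t$. Hence
$$\mathcal K_{t+1}\supseteq\mathbf A\mathcal K_t\oplus\mathcal Z_{i_t},\qquad e_t:=h_{\mathcal K_{t+1}}-h_{\mathbf A\mathcal K_t}-h_{i_t}\ge0. \tag{4}$$
For $\mathbf A=\mathbf I$, put $H_t=h_{\mathcal K_t}-h_{\mathcal K_0}-t\bar h$, so that
$$H_{t+1}=H_t+(h_{i_t}-\bar h)+e_t. \tag{5}$$

By the Hahn–Banach theorem, there is a bounded linear map $P$ from $L^1$ of the sphere to $(\mathbb R^k,\|\cdot\|_1)$ that sends $d_1,\dots,d_k$ to the unit vectors. Define $V(f)=\beta\int f+(Pf)_1$, where $\beta\ge2\|P\|$ is chosen so that $V(d_1)\ne0$. Then
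$$V(f)\ge\|Pf\|_1\ \text{ for }f\ge0,\qquad V(f)\le C\textstyle\int f_+\ \text{ for all }f. \tag{6}$$
Moreover, $V(h_{i_t})$ has a positive variance $\sigma_V^2$. We use $V$ as the measure of size.

### 4.2 Two auxiliary results

The first lemma says that small corrections cannot confine a random walk to few points.

**Lemma 1.** *For every $\eta>0$ there is $c_\eta>0$ such that the following holds for all sufficiently large even $L$. Let $Y_0\in\mathbb R^k$ be fixed, and let*
$$Y_{t+1}=Y_t+P(h_{i_t}-\bar h)+\Delta_t,$$
*where $\Delta_t$ depends only on $i_0,\dots,i_t$ and $\sum_{t<L}\|\Delta_t\|_1\le\sqrt L$. Let $G_t\subset\mathbb R^k$, $L/2<t\le L$, be deterministic sets whose average cardinality is at most $c_\eta L^{\gamma/2}$. Then*
$$\mathbb P\{Y_t\in G_t\text{ for all }L/2<t\le L\}\le\eta .$$

**Proof.** See Appendix A. $\square$

The second lemma adapts the disjoint-certificate argument of [13, Lemma C.2], using a summed potential in the spirit of [12]. It counts intervals in which growth can stall, rather than states. This is what allows the two factors to be multiplied.

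**Lemma 2.** *For $0\le j<J$, let $\psi_j:E_j\times\{0,1\}\to E_{j+1}$ be nondecreasing in both arguments, where $E_j\subseteq\mathbb R$. Let $b_j\in\mathbb R$ and $0\le g_j\le g$. Suppose that $\psi_j(x,0)\ge x+b_j$ on $E_j$, and that for each $j$ there are at most $K$ intervals such that*

*(a) $\psi_j(x,0)\ge x+b_j+g_j$ if $x\in E_j$ lies in none of them;*

*(b) $\psi_j(x',1)\ge x+b_j+g_j$ if $x,x'\in E_j$ lie in the same one.*

*Let $x_0\in E_0$ and $x_{j+1}=\psi_j(x_j,\xi_j)$, where the $\xi_j$ are independent bits with $\mathbb P\{\xi_j=1\}\ge p$. Then, for every integer $M\ge1$ and every $f>0$,*
$$\mathbb P\Big\{x_J\ge x_0+\sum_{j<J}(b_j+g_j)-g\Big(\frac{JK}M+f\Big)\Big\}\ge1-e^{-fp^M/M}. \tag{7}$$

**Proof.** Fix a set $\mathcal F$ of at most $f$ indices. For $0\le s\le M$, let $\hat x_j(s)$ be the largest value of $x_j$ over bit strings with at most $s$ ones, none of them in $\mathcal F$. This quantity is nondecreasing in $s$, and $\hat x_{j+1}(s)\ge\hat x_j(s)+b_j$.

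For $j\notin\mathcal F$ and $s\ge1$, conditions (a) and (b) give
$$\hat x_{j+1}(s)\ge\hat x_j(s)+b_j+g_j,$$
unless some interval contains $\hat x_j(s)$ but not $\hat x_j(s-1)$. By monotonicity in $s$, this exception occurs for at most one $s$ per interval. Summing over $j$ and averaging over $s=1,\dots,M$ shows that $\hat x_J(M)$ reaches the threshold in (7).

Hence there is a set of at most $M$ indices outside $\mathcal F$ that forces the event in (7) whenever all its bits equal one. Repeat the argument, taking for $\mathcal F$ the union of the sets already found. This yields more than $f/M$ disjoint sets. Each consists entirely of ones with probability at least $p^M$, independently of the others. $\square$

### 4.3 Proof of the lower bound

**Proposition 1.** *Let $\mathcal K_t$ be compact convex sets that depend only on $i_0,\dots,i_{t-1}$, take at most $m$ values at each time, and satisfy (4) with $\mathbf A=\mathbf I$. If $\varepsilon\le c$, $\delta\le1/2$, $\varepsilon^2N\ge C$ and $m\le c\,\varepsilon^{-\gamma}\Lambda$, then*
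$$\mathbb P\Big\{\int(H_N)_+>\varepsilon N\Big\}>\delta. \tag{8}$$
*If these hypotheses hold with $\delta=1/2$, then also $\mathbb E\sum_{t<N}\int e_t\ge\varepsilon N/4$.*

**Proof.** Let $L$ be the largest even integer not exceeding $c'\varepsilon^{-2}$. The constant $c'\le1/2$ depends only on the constant in (6) and is fixed in Step 4. Divide the last $JL$ steps into $J=\lfloor N/L\rfloor\ge\varepsilon^2N$ blocks, and put $U_j=V(H_{N-(J-j)L})/\sqrt L$. By (5) and (6),
$$U_{j+1}=U_j+\Xi_j+R_j,\qquad R_j\ge0,$$
where $\Xi_j$ and $R_j$ are the sums of $V(h_{i_t}-\bar h)/\sqrt L$ and of $V(e_t)/\sqrt L$ over block $j$. The variable $\Xi_j$ is centered and independent of the past. Let $F$ be its distribution function.

*Step 1: constants.* By Hoeffding's inequality, there is $y_0\ge1$, independent of $L$, such that
$$2\int_{-\infty}^{-y_0}F(y+1)\,dy+\int_{y_0}^\infty(1-F(y))\,dy\le\frac1{32}. \tag{9}$$
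Put $\eta=1/(200y_0)$. By the central limit theorem, there is $p\in(0,\eta]$ with $F(y_0+3)\le1-p$ for all large $L$.

*Step 2: few size ranges can prevent enlargement.* Put $y_1=2+\sigma_V/\sqrt\eta$. For an integer $u$, let $G_t(u)$ consist of the points $PH$, where $H$ is a possible value of $H_t$ with $|V(H)/\sqrt L-u|\le y_1$. Call $u$ *crowded* in block $j$ if the average of $|G_t(u)|$ over the second half of the block exceeds $c_\eta L^{\gamma/2}$.

Each value $H$ contributes to at most $2y_1+1$ integers. Hence at most $CmL^{-\gamma/2}$ integers are crowded. Let $\mathcal T_j$ be the union of the intervals $[u,u+1)$ over these integers. We claim that
$$\mathbb P\{R_j\le1\mid\text{past}\}\le2\eta\qquad\text{whenever }U_j\notin\mathcal T_j. \tag{10}$$

By Kolmogorov's inequality, the partial sums forming $\Xi_j$ stay within $\sigma_V/\sqrt\eta$ of zero, except with probability $\eta$. If they do so and $R_j\le1$, then $PH_t\in G_t(\lfloor U_j\rfloor)$ throughout the block.

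Now start $Y$ at the value of $PH_t$ at the beginning of the block. Set $\Delta_t=Pe_t$ as long as the sum of $V(e_\tau)$ within the block, up to and including $t$, is at most $\sqrt L$. Set $\Delta_t=0$ afterwards. By (6), Lemma 1 applies to $Y$. Since $Y_t=PH_t$ on the event $R_j\le1$, the claim (10) follows.

*Step 3: a monotone comparison.* By (10) and $R_j\ge0$, the conditional distribution function of $\Xi_j+R_j-\mathbb 1\{U_j\notin\mathcal T_j\}$ is at most
$$\tilde F(y)=\min\{F(y)+2\eta,\ F(y+1)\}.$$
Let $B$ have distribution function $F_B(y)=\tilde F(y)/(1-p)$ for $y<y_0$, and $F_B(y)=1$ otherwise. Let $\xi$ be an independent bit of mean $p$. Since $\tilde F\le1-p$ on $(-\infty,y_0+2)$, this is well defined, and the distribution function of $B+2\xi$ is at least $\tilde F$ everywhere.

For $y<y_0$, we have $F_B(y)\le\min\{F(y)+3\eta,\,2F(y+1)\}$. Therefore (9) and the tail bounds give
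$$\mathbb EB=-\int_{\mathbb R}(F_B-F)\,dy\ge-\tfrac1{32}-6\eta y_0\ge-\tfrac1{16},\qquad\mathbb EB^2\le C .$$

Define the nondecreasing function
$$\varphi_j(x)=\inf_{x'\ge x}\big(x'+\mathbb 1\{x'\notin\mathcal T_j\}\big)\ \ge x .$$
Given the past, $U_{j+1}$ stochastically dominates $\varphi_j(U_j)+B+2\xi$. By induction, $U_J$ stochastically dominates $x_J$, where
$$x_{j+1}=\varphi_j(x_j)+B_j+2\xi_j$$
and $x_0$, $B_j$, $\xi_j$ are mutually independent copies of $U_0$, $B$, $\xi$.

*Step 4: conclusion.* We have $\varphi_j(x)=x+1$ outside the intervals $[u-1,u]$ and $[u,u+1]$ with $u$ crowded. Condition on $x_0$ and on all $B_j$. Lemma 2 then applies with $b_j=B_j$, $g_j=1$ and an integer $1\le K\le1+CmL^{-\gamma/2}$. Taking $M=4K$ and $f=J/2$ gives
$$x_J\ge x_0+\sum_jB_j+J/4$$
with conditional probability at least $1-\exp(-Je^{-C_1K})$, for a constant $C_1$.

The variable $U_0$ is bounded below by a centered variable of variance at most $\sigma_V^2$. For large $J$, Chebyshev's inequality thus gives $x_0+\sum_jB_j\ge-J/8$ with probability at least $3/4$. The hypotheses on $m$ and $\varepsilon^2N$ give $C_1K\le C_1+\Lambda/2\le\log(J/(4\delta))$. Consequently,
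$$\mathbb P\{U_J\ge J/8\}\ge\tfrac34(1-e^{-4\delta})>\delta .$$
On this event, $V(H_N)\ge N/(16\sqrt L)$. By (6), this proves (8) if $c'$ is small enough.

Finally, $\sum_te_t=H_N-\sum_t(h_{i_t}-\bar h)$ is nonnegative, so it is at least $(H_N)_+-|\sum_t(h_{i_t}-\bar h)|$. For $\delta=1/2$, its expected mean is therefore at least $\varepsilon N/2-C\sqrt N\ge\varepsilon N/4$. $\square$

A tight reduction satisfies $H_N\le\varepsilon N$ on the sphere with probability at least $1-\delta$, which contradicts (8). This proves the lower bound in Theorem 1(ii). Taking $\omega=0$ gives the one in Theorem 1(i).

## 5 A matching reduction scheme

The scheme stores approximate mode counts and resets them when they leave a window. Each reset is paid for by enlarging the zonotope. Storing the total number of resets would be too expensive, so only its excess over a fixed schedule is stored. This is the cumulative sum device of Page [14], for which we need a standard estimate.

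**Lemma 3.** *Suppose that resets occur at stopping times and that, given the past at any reset, another occurs within $T$ steps with probability at most $e^{-2}$. A counter starts at zero and increases by one at each reset. At each multiple of $T$ it decreases by two, but not below zero. It may also be set to zero at other times. Then it exceeds $K$ during its first $M$ periods with probability at most $12Me^{-K}$. The first period may be incomplete.*

**Proof.** The number $\nu$ of resets in a period satisfies $\mathbb P\{\nu\ge i\mid\text{past}\}\le e^{-2(i-1)}$. Hence $\mathbb E[e^\nu\mid\text{past}]\le e/(1-e^{-1})\le e^{3/2}$.

If the counter exceeds $K$ in a given period, go back to the last period that began with the counter at zero. The $g\ge1$ periods from that one to the given one contain more than $K+2(g-1)$ resets. By Markov's inequality, this has probability at most $\sum_{g\ge1}e^{3g/2-K-2(g-1)}\le12e^{-K}$. $\square$

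### 5.1 The construction

Let $\ell$ be a large integer and $\theta>0$ a small constant. Set
$$q=\lceil\ell^{1/(2+\omega)}\rceil,\qquad T_1=\lfloor q^2/100\rfloor,\qquad T_2=\lfloor\theta\ell^2\rfloor,$$
$$K_1=\lceil3\log\ell\rceil,\qquad K_2=\big\lceil\log(12\lceil N/T_2\rceil/\delta)\big\rceil .$$
There is one absorbing *fallback* label. The *regular* labels are the integer tuples $(\mathbf a,\mathbf b,j_1,j_2)$ with
$$\|\mathbf b\|_\infty\le2q,\qquad\|\mathbf p\|_\infty\le\ell,\qquad0\le j_1\le K_1,\qquad0\le j_2\le K_2,$$
where $\mathbf a\in\mathbb Z^k$, $\mathbf b\in\mathbb Z^{r-k}$ and $\mathbf p=\mathbf a+\boldsymbol\Theta\mathbf b$. The initial label is zero. The budget is at most
$$(2\ell+1)^k(4q+1)^{r-k}(K_1+1)(K_2+1)+1. \tag{11}$$

At time $t$, a regular label represents the counts $z_i=\lfloor t\alpha_i\rfloor+(\mathbf a,\mathbf b)_i$ for $i\le r$, and $z_W=t-\sum_{i\le r}z_i$. Its component is
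$$\mathcal X_0\oplus\Big\langle\sum_iz_i\boldsymbol\mu_i,\ \big[(z_1+\pi)\mathbf Q_1,\dots,(z_W+\pi)\mathbf Q_W,\ \varrho\mathbf I\big]\Big\rangle, \tag{12}$$
$$\varrho=s_1\big(j_1+2\lfloor t/T_1\rfloor\big)+s_2\big(j_2+2\lfloor t/T_2\rfloor\big).$$
The padding $\pi=C\ell$ makes all $z_i+\pi$ nonnegative. The radii are $s_1=Cq^{-\omega}$ and $s_2=C\ell$, with constants chosen below.

**Algorithm 1 (one transition from a regular label).**

1. Increase $z_{i_t}$ and $t$ by one, and recompute $(\mathbf a,\mathbf b)$.
2. *Small reset.* If $\|\mathbf b\|_\infty>2q$, use (3) to replace $(\mathbf a,\mathbf b)$ so that $\|\mathbf b\|_\infty\le q$ and $\mathbf p$ moves by at most $C_0q^{-\omega}$. In that case, increase $j_1$ by one.
3. *Large reset.* If $\|\mathbf p\|_\infty>\ell$ or $j_1>K_1$, set $\mathbf a$, $\mathbf b$ and $j_1$ to zero and increase $j_2$ by one. If now $j_2>K_2$, move to the fallback label.
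4. For $i=1,2$, if $T_i$ divides $t$, replace $j_i$ by $\max\{j_i-2,0\}$.

### 5.2 Proof of the upper bound

*Admissibility.* Adding $\mathcal Z_{i_t}$ to (12) is the same as increasing $z_{i_t}$ by one. At a fixed time, the support function of (12) depends on $(\mathbf a,\mathbf b)$ only through the term $\sum_{i\le k}p_id_i$. A displacement of $\mathbf p$ is therefore covered by increasing $\varrho$ by a constant times its length.

Choose $s_1$ to cover a small reset. Choose $s_2$ to cover a large reset, including the decrease of $s_1j_1$ by at most $C\log\ell$. In Step 4, the decrease of $j_i$ is offset by the increase of $2\lfloor t/T_i\rfloor$. Thus each new regular component contains every predicted component assigned to it.

*Weight of the fallback.* Let $\boldsymbol\nu_t\in\mathbb Z^r$ be the true counts of modes $1,\dots,r$, and let $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_r)$. Between resets, the displacement of $(\mathbf a,\mathbf b)$ equals that of $\boldsymbol\nu_t-t\boldsymbol\alpha$, up to an error below one in each coordinate.

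Both kinds of reset leave $\|\mathbf b\|_\infty\le q$. Two small resets within $T_1$ steps therefore require an oscillation of this walk larger than $q-1$. By Kolmogorov's inequality, this has conditional probability at most $4T_1/(q-1)^2\le e^{-2}$.

Consider next the $T_2$ steps after a large reset. By Lemma 3, $j_1$ exceeds $K_1$ in this time with probability at most $12(T_2/T_1+2)e^{-K_1}\le C/\ell$. If it does not, the small resets up to the next large reset move $\mathbf p$ in this time by at most
$$C_0q^{-\omega}\big(K_1+2T_2/T_1+2\big)\le C(\log\ell+\theta\ell)\le\ell/2 .$$
A new large reset then requires the walk to move by at least $c\ell$, which has probability at most $C\theta$. The two probabilities sum to at most $e^{-2}$ for small $\theta$ and large $\ell$. Lemma 3, applied to $j_2$, shows that the fallback has weight at most $\delta$.

*Tightness.* Suppose that $N/\ell^2\ge\log(1/\delta)$. Then $K_2\le CN/\ell^2$, and hence $\ell+\varrho\le CN/\ell$ at all times. Every regular component at time $N$ thus lies in $\bar{\mathcal X}_N\oplus(C_2N/\ell)\mathbb B$ for a constant $C_2$. For the fallback component we take $\mathcal X_0\oplus\langle\mathbf 0,C(N+t)\mathbf I\rangle$, which contains every predicted component assigned to it.

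Now choose $\ell=\lceil C_2/\varepsilon\rceil$. The condition on $N/\ell^2$ follows from (2), and $K_2+1\le C\Lambda$. Thus (11) gives the upper bound in Theorem 1(ii).

If $\boldsymbol\Theta$ is rational, take instead for $q$ a common denominator of its entries. A small reset can then reduce $\mathbf b$ modulo $q$ and adjust $\mathbf a$ without changing $\mathbf p$. If $k=r$, there are no small resets at all. In both cases we omit $j_1$ and put $s_1=K_1=0$. The analysis of large resets retains only the term $C\theta$, and (11) gives Theorem 1(i). $\square$

## 6 Beyond integrator dynamics

We now turn to P2. Sampling a continuous-time plant $N$ times over a fixed interval gives $\|\mathbf A-\mathbf I\|_2=O(1/N)$. The next result therefore includes stable and observable plants.

**Theorem 2.** *Consider (1) with $\|\mathbf A-\mathbf I\|_2\le\kappa/N$ and an uninformative record. If $N\ge C$ and $C\log N\le m\le N^{\gamma/4}$, then every recursive reduction with budget $m$ satisfies*
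$$D\ge cN\Big(\frac{\log N}{m}\Big)^{1/\gamma}.$$
*For $\mathbf A=\mathbf I$ and modes as in Theorem 1(i), with $\gamma=k$, this bound is attained up to a constant.*

**Proof.** The matrices $\mathbf A^t$, $|t|\le N$, have uniformly bounded norms. Let $e$ be nonnegative and positively homogeneous. Integrating over $\mathbb B$ and changing variables shows that the spherical means of $e(\mathbf u)$ and $e((\mathbf A^t)^\top\mathbf u)$ agree up to constant factors. By (4),
$$h_{\mathcal K_N}(\mathbf u)-h_{\mathcal X_N}(\mathbf u)=\sum_{t<N}e_t\big((\mathbf A^{N-1-t})^\top\mathbf u\big),$$
so $D\ge c\,\mathbb E\sum_t\int e_t$.

Put $\varepsilon=c_1(\log N/m)^{1/\gamma}$ and $N'=\lfloor c_2\varepsilon N\rfloor$. For small $c_2$, the Hausdorff distance between $\mathbf A^{-\tau}\mathcal Z_i$ and $\mathcal Z_i$ is at most $\varepsilon/16$ for all $\tau\le N'$. Condition on the modes before a time $t_0\le N-N'$, and define
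$$\tilde{\mathcal K}_\tau=\mathbf A^{-\tau}\mathcal K_{t_0+\tau}\oplus(\tau\varepsilon/16)\mathbb B .$$
These sets satisfy (4) with the identity matrix, and their enlargements obey
$$0\le\tilde e_\tau(\mathbf u)\le e_{t_0+\tau}\big((\mathbf A^{-\tau-1})^\top\mathbf u\big)+\varepsilon/8$$
on the sphere.

For large $N$ we have $\varepsilon^2N'\ge N^{1/5}$. If $c_1$ is small, Proposition 1 therefore applies with horizon $N'$ and $\delta=1/2$. It gives $\mathbb E\sum_{\tau<N'}\int e_{t_0+\tau}\ge c\varepsilon N'$. Summing over $\lfloor N/N'\rfloor$ disjoint windows proves the lower bound.

For the last claim, use Algorithm 1 with $\varepsilon=\delta=C(\log N/m)^{1/k}$. Then (2) holds and $\Lambda\le\log N$, so the budget is at most $m$. Since $\mathbb E\rho(\mathcal X_N)=\rho(\bar{\mathcal X}_N)$, we obtain $D\le\varepsilon N+C\delta N$. $\square$

Below a logarithmic budget, the mode probabilities bring no first-order benefit. The next result needs only Lemma 2, and it is essentially the argument of [13] in set-valued form.

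**Theorem 3.** *Consider (1) with $\|\mathbf A^t\|_2\le\kappa$ for $0\le t\le N$, an uninformative record, and $N\ge C$. In every recursive reduction with budget $m$, the components satisfying*
$$\mathcal R_N\subseteq\mathcal C_N(\lambda)\oplus\frac{CmN}{\log N}\,\mathbb B$$
*have total weight at least $1-\exp(-N^{1/3})$.*

**Proof.** Both $\mathcal K_t$ and $\mathcal R_t$ have $\mathbf A^t\mathcal X_0$ as a Minkowski summand, so we may take $\mathcal X_0=\{\mathbf 0\}$. Fix a unit vector $\mathbf u$. Let $E_t$ be the set of possible values of $U_t=h_{\mathcal K_t}((\mathbf A^{N-t})^\top\mathbf u)$.

Let $b_t$ and $b_t+g_t$ be the minimum and maximum over $i$ of $h_i((\mathbf A^{N-1-t})^\top\mathbf u)$. Then $g_t\le C$ and $\sum_t(b_t+g_t)=h_{\mathcal R_N}(\mathbf u)$. Let $\xi_t$ indicate that $i_t$ attains the maximum. Define $\psi_t(x,\xi)$ as the least element of $E_{t+1}$ that is at least $x+b_t+g_t\xi$. By (4), this element exists, and $U_t\ge x_t$ along the resulting recursion from $x_0=0$.

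Apply Lemma 2 with the points of $E_t$ as intervals, and with
$$K=m,\qquad p=\min_i\alpha_i,\qquad M=\Big\lceil\frac{\log N}{2\log(1/p)}\Big\rceil,\qquad f=N/M .$$
It gives $h_{\mathcal K_N}(\mathbf u)\ge h_{\mathcal R_N}(\mathbf u)-CmN/\log N$, except with probability $\exp(-p\sqrt N/M^2)$. Both support functions are $CN$-Lipschitz. A union bound over a $(1/\log N)$-net of the sphere completes the proof. $\square$

## 7 Examples

### 7.1 Example 1: three drift levels

Consider a scalar integrator with three interval modes of equal width, centered at $1$, $\vartheta$ and $0$. Here $k=1$, $r=2$ and $\boldsymbol\Theta=\vartheta$. For rational $\vartheta$, the optimal budget is of order $\varepsilon^{-1}\Lambda$. For almost every $\vartheta$, it is $\varepsilon^{-4/3+o(1)}\Lambda$. The arithmetic of the centers thus affects the cost of reduction, much as it affects the mixing of random walks on the circle [15].

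### 7.2 Example 2: a rapidly sampled stable plant

Let $x_{t+1}=(1-1/N)x_t+w_t$ with $x_0=0$ and two equally likely modes $\langle\pm1/N,\,1/(2N)\rangle$. Let $y_t=x_t+v_t$ with $|v_t|\le3$. Since $\mathcal R_t\subseteq[-3/2,3/2]$, every record with $|y_t|\le3/2$ is uninformative. Theorems 2 and 3 apply after multiplying the state by $N$.

As $N\to\infty$, the exact mixture has a sub-union of weight at least $0.95$ whose half-width tends to $(1-e^{-1})/2\approx0.316$. With any fixed budget, Theorem 3 shows that every such sub-union has limiting half-width at least $3(1-e^{-1})/2\approx0.948$. This is the value obtained by ignoring the mode probabilities altogether.

## 8 Conclusions

For integrators with generic modes in dimension at least two and uninformative data, the optimal budget of recursive zonotopic mixture reduction is of order $\varepsilon^{-(W-1)}\log(\varepsilon^2N/\delta)$ in the range (2). No choice of merge cost, lookahead, gain or convex set representation improves this order, and a counter-based rule attains it. With shared generators, generic centers and $W-1>n$, the exponent drops to the harmonic mean of $n$ and $W-1$.

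These results do not address records that falsify many histories, where smaller budgets may suffice. The matching upper bounds are proved only for $\mathbf A=\mathbf I$. Whether the greedy rule of [3] attains the optimal order also remains open.

## Appendix A: Proof of Lemma 1

*A shift estimate.* The sum of $T$ uncorrected steps is $S_T=[\mathbf I,\boldsymbol\Theta](\boldsymbol\nu_T-T\boldsymbol\alpha)$, where $\boldsymbol\nu_T$ holds the counts of modes $1,\dots,r$.

Given the counts of the modes other than $i$ and $W$, the $i$th count is binomial with $T'$ trials. Here $T'$ is itself binomial with parameters $T$ and $\alpha_i+\alpha_W$. The total variation distance between a binomial law and its unit shift equals its largest mass, which is at most $C(T'+1)^{-1/2}$. After averaging over $T'$, a unit shift of $\boldsymbol\nu_T$ changes its law by at most $C/\sqrt T$.

Let $\chi:\mathbb R^k\to[0,1]$ be $(1/\sigma)$-Lipschitz for $\|\cdot\|_1$, and let $\|\mathbf z\|_\infty\le\sigma$. By (3), $\mathbf z$ is within $C_0q^{-\omega}$ of a point $\mathbf a+\boldsymbol\Theta\mathbf b$ with $\|(\mathbf a,\mathbf b)\|_1\le C(q+\sigma)$. Hence
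$$|\mathbb E\chi(S_T+\mathbf z)-\mathbb E\chi(S_T)|\le C\Big(\frac{q^{-\omega}}\sigma+\frac{q+\sigma}{\sqrt T}\Big).$$

For $T\le L/2<t$, the point $Y_t$ is the sum of $Y_{t-T}$, an independent copy of $S_T$, and the last $T$ corrections. Each correction belongs to at most $T$ such windows. Write $\bar{\mathbb E}$ for expectation followed by averaging over $L/2<t\le L$. Then
$$|\bar{\mathbb E}[\chi_t(Y_t+\mathbf z)-\chi_t(Y_t)]|\le C\Big(\frac{q^{-\omega}}\sigma+\frac{q+\sigma}{\sqrt T}+\frac T{\sigma\sqrt L}\Big) \tag{13}$$
for any deterministic functions $\chi_t$ of the above kind.

*Choice of parameters.* Put $s_0=L^{-\omega/(4+2\omega)}$ and $q=\lceil L^{1/(4+2\omega)}\rceil$. Then $q^{-\omega}\le s_0$ and $q^2\le4s_0\sqrt L$. Fix $0<\theta\le1/4$ and set $s=s_0/\theta$. Let $\ell$ be the largest number of the form $2^js$ not exceeding $\theta\sqrt L$; for large $L$ we have $j\ge1$.

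For $s\le\sigma\le\ell$, choose $T=\lceil(\sigma(q+\sigma)\sqrt L)^{2/3}\rceil$. The expression being rounded is at least one, and $T\le L/2$ for large $L$. The last two terms of (13) are then both at most a constant times $((q+\sigma)^2/(\sigma\sqrt L))^{1/3}$. Thus the right side of (13) is at most
$$C\big[(s_0/\sigma)^{1/3}+(\sigma/\sqrt L)^{1/3}\big]. \tag{14}$$

*Telescoping over scales.* Define
$$\chi_{t,\sigma}(\mathbf y)=\sigma^{-k}\operatorname{vol}\big((\mathbf y+[0,\sigma]^k)\cap(G_t+[0,s]^k)\big).$$
This function takes values in $[0,1]$ and is $(1/\sigma)$-Lipschitz for $\|\cdot\|_1$. Moreover,
$$\chi_{t,s}=1\text{ on }G_t,\qquad\chi_{t,\ell}\le|G_t|(s/\ell)^k,\qquad\chi_{t,2\sigma}(\mathbf y)=2^{-k}\sum_{\mathbf z\in\{0,\sigma\}^k}\chi_{t,\sigma}(\mathbf y+\mathbf z).$$
Apply (13) at $\sigma=s,2s,\dots,\ell/2$. Both terms of (14) sum geometrically, to at most $C\theta^{1/3}$. Also $(s/\ell)^k\le(2/\theta^2)^kL^{-\gamma/2}$. Therefore
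$$\bar{\mathbb E}\,\mathbb 1\{Y_t\in G_t\}\le\bar{\mathbb E}\,\chi_{t,s}(Y_t)\le(2/\theta^2)^kc_\eta+C\theta^{1/3}.$$
The left side is at least the probability in the lemma. Choosing first $\theta$ and then $c_\eta$ small makes the right side at most $\eta$. $\square$

## Appendix B: Proof of Corollary 1

*Part (i).* We have $h_i(\mathbf u)=\boldsymbol\mu_i^\top\mathbf u+\|\mathbf Q_i^\top\mathbf u\|_1$. Take a generic point of the hyperplane orthogonal to the distinguished column of $\mathbf Q_i$. At this point $h_i$ is not differentiable, while every other $h_j$ is. Hence the $h_i$ are linearly independent, so $k=r$ and Theorem 1(i) applies.

*Part (ii).* Here $d_i(\mathbf u)=(\boldsymbol\mu_i-\boldsymbol\mu_W)^\top\mathbf u$, so $k=n$ for almost all centers. Once the first $n$ differences are fixed and independent, $\boldsymbol\Theta$ is an invertible linear image of the remaining ones. Both exponents in Theorem 1(ii) tend to $2nr/(n+r)$ as $\omega\uparrow(r-n)/n$.

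It thus suffices to show that each $0<\omega<(r-n)/n$ is a covering exponent for almost all $\boldsymbol\Theta$. This is classical [16], and we include a short argument.

Let the entries of $\boldsymbol\Theta$ be independent and uniform modulo one. Let $\mathbf p$ be independent of them and uniform on $\mathbb R^n/\mathbb Z^n$. The points $\mathbf p-\boldsymbol\Theta\mathbf b$, for $\mathbf b\in\{0,\dots,q-1\}^{r-n}$, are uniform and pairwise independent.

Let $\mathcal N_q$ be the set of points of the torus within $\|\cdot\|_\infty$-distance $q^{-\omega}$ of some such $\boldsymbol\Theta\mathbf b$. For large $q$, Chebyshev's inequality gives $\mathbb P\{\mathbf p\notin\mathcal N_q\}\le q^{n\omega-(r-n)}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\operatorname{vol}\mathcal N_q>1/2$ for all large $q$ that are powers of two.

For these $q$, the difference set $\mathcal N_q-\mathcal N_q$ is the whole torus, which gives (3) with constant $2$. Enlarging $C_0$ gives (3) for every $q$. $\square$

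## References

[1] D. L. Alspach and H. W. Sorenson. Nonlinear Bayesian estimation using Gaussian sum approximations. *IEEE Transactions on Automatic Control*, 17(4), 1972.

[2] A. R. Runnalls. Kullback–Leibler approach to Gaussian mixture reduction. *IEEE Transactions on Aerospace and Electronic Systems*, 43(3), 2007.

[3] R. A. González, A. L. Cedeño and V. Puig. The zonotopic mixture filter. arXiv:2608.17897, 2026.

[4] C. Combastel. Zonotopes and Kalman observers: gain optimality under distinct uncertainty paradigms and robust convergence. *Automatica*, 55, 2015.

[5] R. C. Williamson and T. Downs. Probabilistic arithmetic I: numerical methods for calculating convolutions and dependency bounds. *International Journal of Approximate Reasoning*, 4(2), 1990.

[6] T. Denœux. Inner and outer approximation of belief structures using a hierarchical clustering approach. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 9(4), 2001.

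[7] O. Bouissou, E. Goubault, S. Putot, A. Chakarov and S. Sankaranarayanan. Uncertainty propagation using probabilistic affine forms and concentration of measure inequalities. *TACAS*, 2016.

[8] S. Kousik. Zonotents: densities on robust sets enable probabilistic order reduction. arXiv:2611.38308, 2026.

[9] P. Yan, B. Song, Y. Li and L.-T. Hsu. Safe two-component Gaussian mixture reduction for linear error propagation. arXiv:2611.40612, 2026.

[10] G. Pagès and A. Sagna. Recursive marginal quantization of the Euler scheme of a diffusion process. arXiv:1304.2531, 2013.

[11] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff and S. Zhou. The white-box adversarial data stream model. arXiv:2204.09136, 2022.

[12] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

[13] Z. Wu, Z. Wang and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

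[14] E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.

[15] D. Hensley and F. E. Su. Random walks with badly approximable numbers. arXiv:math/0102206, 2001.

[16] J. W. S. Cassels. *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.
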